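# THE SILHOUETTE AS ML-DENSITY ESTIMATOR UNDER ORDER RESTRICTIONS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

Polonik (1998) showed that the silhouette, a density estimator assembled from sets of maximal empirical excess mass, is a maximum likelihood estimator (MLE) under order restrictions whenever an MLE exists. A short proof is given under his standing assumptions: the optimal sets exist, and some admissible set of finite measure covers the sample. The silhouette and a competing density are both built up from level zero, and one inequality shows that the log-likelihood, corrected for total mass, grows at least as fast for the silhouette. Nestedness of the optimal sets is never used. The case of equality yields, up to null sets, the representation of every MLE through the least concave majorant of an empirical concentration function.

*Key words and phrases.* Excess mass, Grenander estimator, least concave majorant, level sets, nonparametric maximum likelihood.

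## 1. Introduction.

This paper gives a direct proof of the link, found by Polonik (1998), between the excess mass approach and ML-density estimation under order restrictions.

Let $(\mathscr X,\mathscr A,\nu)$ be a measure space and let $X_1,\dots,X_n\in\mathscr X$ be observations with empirical measure $F_n$. The sample is fixed throughout, and ties are allowed. For $g\colon\mathscr X\to[0,\infty)$ write $\Gamma_g(\lambda)=\{g\ge\lambda\}$. A class $\mathscr C\subset\mathscr A$ defines the model

$$\mathscr F_{\mathscr C}=\Big\{g\colon\ \Gamma_g(\lambda)\in\mathscr C\text{ for all }\lambda>0,\ \int g\,d\nu=1\Big\}.$$

An MLE is a maximizer of $\prod_i g(X_i)$ over $\mathscr F_{\mathscr C}$. We call $\mathscr C$ a *lattice* if it contains $\varnothing$ and $\mathscr X$ and is closed under finite unions and intersections. This covers all $\sigma$-lattices, and hence all order restrictions.

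The excess mass approach [Hartigan (1987), Müller and Sawitzki (1991)] estimates the level set at height $\lambda$ by a maximizer of $F_n-\lambda\nu$ over $\mathscr C$. Integrating the indicators of these sets over $\lambda$ gives the silhouette [see Polonik (1995)]. Theorem 2.3 of Polonik (1998) says that, for a $\sigma$-lattice, the silhouette is an MLE if there is one. His Theorem 5.3 describes every MLE by a least concave majorant, extending Grenander (1956). We prove both under his assumptions, which are recalled in Sections 2 and 4.

The original proof analyzes an unknown MLE. It uses a directional derivative inequality, a reduction to histograms, nestedness of the maximizing sets and an induction over the levels, with a separate treatment of ties. The result is then matched with a representation of the silhouette from Polonik (1995). The classical construction of the MLE relies instead on the theory of isotonic regression [Robertson (1967), Robertson, Wright and Dykstra (1988)].

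The shortest earlier method known to us, and the closest to ours, optimizes level by level. Jordan, Mühlemann and Ziegel (2022) use it for isotonic regression, building on the mixture representations of Ehm, Gneiting, Jordan and Krüger (2016), and they note the relation to Polonik's work. It is also used in total variation and submodular minimization [Chambolle and Darbon (2009), Bach (2013), Section 8.2]. The method has three steps:

1. Write the criterion as an integral of set functions.
2. Show by an exchange argument that the optimal sets can be taken nested.
3. Identify these sets as the level sets of a single function.

We keep the idea of the first step and dispense with the other two. They are replaced by the observation that an indicator, integrated over $(0,\lambda]$, gives at most $\lambda$. The likelihood comparison then reduces to the single display (6.1), which needs no closure property of $\mathscr C$. A related idea, that inconsistent decisions at different thresholds can be sorted without harm, underlies the probing reduction of Langford and Zadrozny (2005) for class probabilities.

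Section 2 defines the silhouette and states the comparison and the main theorem. Section 3 has two examples, and Section 4 states the graphical representation. Section 5 contains a summary and remarks. The proofs, in Section 6, rely on none of the cited results.

## 2. The silhouette and its likelihood.

For $\lambda>0$ put

$$H_{n,\lambda}=F_n-\lambda\nu,\qquad E_n(\lambda)=\sup_{C\in\mathscr C}H_{n,\lambda}(C).$$

DEFINITION 2.1. A set $C\in\mathscr C$ with $H_{n,\lambda}(C)=E_n(\lambda)$ is called a *$\lambda$-cluster*.

The standing assumptions of Polonik (1998), for the given sample, are as follows.

(A1) $\varnothing\in\mathscr C$.

(A2) *A $\lambda$-cluster exists for every $\lambda>0$.*

(A3) *Some $S\in\mathscr C$ has $\nu(S)<\infty$ and $F_n(S)=1$.*

Under these assumptions, $\lambda$-clusters $\Gamma_n(\lambda)$ can be chosen as a step function of $\lambda$:

(P) There are levels $0=\lambda_0<\dots<\lambda_k$, $k\ge0$, and sets $\Gamma_1,\dots,\Gamma_{k+1}$ with $\nu(\Gamma_{k+1})=0$, such that $\Gamma_n(\lambda)=\Gamma_j$ on $(\lambda_{j-1},\lambda_j]$ for $j\le k$, and $\Gamma_n(\lambda)=\Gamma_{k+1}$ for $\lambda>\lambda_k$.

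Indeed, a cluster has finite $\nu$-measure because $E_n\ge0$, and no set in $\mathscr C$ with the same empirical mass has smaller $\nu$-measure. So the clusters $C$ at all levels give at most $n+1$ affine functions $\lambda\mapsto H_{n,\lambda}(C)$, and $E_n$ is their maximum. Choose one cluster for each linear piece of $E_n$. The last piece has slope zero, again because $E_n\ge0$.

Each choice satisfying (P) defines a version of the *silhouette*,

$$f_n=\int_0^{\lambda_k}\mathbf 1_{\Gamma_n(\lambda)}\,d\lambda=\sum_{j=1}^k(\lambda_j-\lambda_{j-1})\mathbf 1_{\Gamma_j}.\tag{2.1}$$

As in formula (2.5) of Polonik (1998), the null set $\Gamma_{k+1}$ is left out; see also remark (a) in Section 5. The sets $\Gamma_j$ need be neither unique nor nested.

Consider the following condition.

(N) *No set $C\in\mathscr C$ with $\nu(C)=0$ contains an observation.*

PROPOSITION 2.2. *Let $\mathscr C$ be any class satisfying* (A1)–(A3) *and* (N). *Then every version $f_n$ of the silhouette is a probability density, and*

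$$\prod_{i=1}^n g(X_i)\le\prod_{i=1}^n f_n(X_i)\qquad\forall\,g\in\mathscr F_{\mathscr C}.\tag{2.2}$$

*If equality holds for $g$, then $\Gamma_g(\lambda)$ is a $\lambda$-cluster for every $\lambda>0$.*

For a lattice, (N) is necessary for the existence of an MLE, and the level sets of $f_n$ lie in $\mathscr C$. This gives the main theorem, together with an existence criterion.

THEOREM 2.3. *Let $\mathscr C$ be a lattice satisfying* (A2) *and* (A3). *If an MLE in $\mathscr F_{\mathscr C}$ exists, then every version of the silhouette is an MLE. Moreover, an MLE exists if and only if* (N) *holds.*

## 3. Examples.

*An order restriction.* Let $\nu$ be Lebesgue measure on $[0,\infty)$, and let $\mathscr C$ consist of $\varnothing$ and the intervals containing $0$. The model consists of the nonincreasing densities, and (N) says that all observations are positive. In that case the silhouette is the Grenander estimator.

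*A class which is not a lattice.* Let $\nu$ be counting measure on $\mathscr X=\{1,\dots,5\}$, and let $\mathscr C$ consist of $\varnothing$ and all intervals. The model consists of the unimodal probability vectors. Take $n=10$ with cell counts $(4,0,0,3,3)$. The unique $\lambda$-cluster is

$$\mathscr X\ \text{ on }(0,\tfrac2{15}),\qquad\{4,5\}\ \text{ on }(\tfrac2{15},\tfrac15),\qquad\{1\}\ \text{ on }(\tfrac15,\tfrac25),\qquad\varnothing\ \text{ on }(\tfrac25,\infty).$$

These sets are not nested, so no function has them as level sets. Proposition 2.2 still applies. It shows that $f_n=(5,2,2,3,3)/15$ has strictly larger likelihood than every unimodal probability vector.

## 4. Concentration functions and the graphical representation.

For $\alpha\in[0,1]$ and $l\ge0$ let

$$q_n(\alpha)=\inf\{\nu(C)\colon C\in\mathscr C,\ F_n(C)\ge\alpha\},\qquad \tilde F_n(l)=\sup\{F_n(C)\colon C\in\mathscr C,\ \nu(C)\le l\}.$$

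Solutions of these two problems are called *minimum volume sets* at level $\alpha$ and *modal sets* at level $l$, respectively. Modal sets exist under (A1), since $F_n$ takes finitely many values. The remaining part of Polonik's fourth assumption is:

(A4) *For every $\alpha\in[0,1]$ there is a minimum volume set of finite $\nu$-measure.*

Assume (A1) and (A4), and fix a minimum volume set at each level $i/n$, $i=0,\dots,n$. The suprema defining $E_n$ and $\tilde F_n$ can be restricted to these $n+1$ sets. Hence (A2) and (A3) hold, and $\tilde F_n$ is a nondecreasing, right-continuous step function which eventually equals $1$. Its least concave majorant $\tilde F_n^*$ on $[0,\infty)$ is therefore continuous, piecewise linear and eventually constant.

Let $l_1>\dots>l_m>0$ be the points at which the slope of $\tilde F_n^*$ changes. Let $s_1<\dots<s_m$ be its left-hand slopes at these points, and put $\alpha_j=\tilde F_n(l_j)$.

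THEOREM 4.1. *Let $\mathscr C$ be a lattice satisfying* (A4), *and let $g$ be any MLE in $\mathscr F_{\mathscr C}$.*

(i) *Outside a $\nu$-null set containing no observation, the positive values of $g$ are exactly $s_1,\dots,s_m$. Each is taken on a set of positive $\nu$-measure.*

(ii) *For $j=1,\dots,m$, the set $\Gamma_g(s_j)$ is a minimum volume set at level $\alpha_j$ and a modal set at level $l_j$.*

This is Theorem 5.3 of Polonik (1998). The null set in (i) is not mentioned there, but it cannot be avoided. Raising the Grenander estimator at the single point $0$ produces an MLE with one more value.

## 5. Summary and final remarks.

SUMMARY. The silhouette uses a set of maximal excess mass at each level, and its height after the levels up to $\lambda$ is at most $\lambda$. Under (A1)–(A3) and (N), these two facts give the likelihood inequality. The lattice property serves only to derive (N) and to place the silhouette in the model.

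FINAL REMARKS. (a) Extending the integral in (2.1) to infinity, as in formula (2.4) of Polonik (1998), puts the value $+\infty$ on the null set $\Gamma_{k+1}\in\mathscr C$. Under (N) this changes neither the integral nor the likelihood, and it merely adds $\Gamma_{k+1}$ to each level set. So Theorem 2.3 holds under either convention, if infinite values on null sets are admitted.

(b) The existence criterion in Theorem 2.3 and the identity $\int f_n\,d\nu=1$ correspond to parts of Theorem 5.5 of Polonik (1998). That theorem also treats existence for classes closed only under intersection, which we do not consider.

(c) Three familiar devices appear below. Subtracting the total mass from the log-likelihood goes back to Silverman (1982). Formula (6.2) is from the proof of Lemma 2.2 of Polonik (1998). The supporting line in the last proof is used in his Lemma 4.2, following Groeneboom (1985).

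## 6. Proofs.

PROOF OF PROPOSITION 2.2. By (N), $E_n(\lambda)=0$ for $\lambda>\lambda_k$, so we may take $\Gamma_{k+1}=\varnothing$. For small $\lambda$,

$$F_n(\Gamma_1)\ge E_n(\lambda)\ge1-\lambda\nu(S).$$

Hence $E_n(0+)=1$ and $\Gamma_1$ contains all observations; in particular, $k\ge1$. The function $E_n$ is continuous and has slope $-\nu(\Gamma_j)$ on $(\lambda_{j-1},\lambda_j)$. Therefore $\int f_n\,d\nu=E_n(0+)-E_n(\lambda_k)=1$.

Let $g\in\mathscr F_{\mathscr C}$. Since $f_n(X_i)\ge\lambda_1>0$ for all $i$, we may assume that $g(X_i)>0$ for all $i$; otherwise (2.2) holds strictly. Put

$$L(h)=\int\log h\,dF_n-\int h\,d\nu,\qquad f^\lambda=\int_0^\lambda\mathbf 1_{\Gamma_n(t)}\,dt,\qquad g^\lambda=\min(g,\lambda).$$

The $F_n$-integrals are finite sums, $f^\lambda$ is piecewise linear in $\lambda$, and $\int g^\lambda\,d\nu=\int_0^\lambda\nu(\Gamma_g(t))\,dt$ has a left-continuous integrand bounded by $1/t$. So $L(f^\lambda)$ and $L(g^\lambda)$ are locally Lipschitz on $(0,\infty)$ and have left derivatives, denoted by $\partial$, at every $\lambda>0$. Using first $f^\lambda\le\lambda$ and then $\Gamma_g(\lambda)\in\mathscr C$, we get

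$$\partial L(f^\lambda)=\int_{\Gamma_n(\lambda)}\frac{dF_n}{f^\lambda}-\nu(\Gamma_n(\lambda))\ \ge\ \frac{E_n(\lambda)}{\lambda}\ \ge\ \frac{F_n(\Gamma_g(\lambda))}{\lambda}-\nu(\Gamma_g(\lambda))=\partial L(g^\lambda).\tag{6.1}$$

Thus $D(\lambda)=L(f^\lambda)-L(g^\lambda)$ is nondecreasing. For small $\lambda$, both $f^\lambda$ and $g^\lambda$ equal $\lambda$ at every observation, so the logarithms cancel. Dominated convergence now gives

$$0=D(0+)\le D(\infty)=L(f_n)-L(g)=\frac1n\sum_{i=1}^n\log\frac{f_n(X_i)}{g(X_i)},$$

which is (2.2).

If equality holds, then $D\equiv0$, and both inequalities in (6.1) are equalities for every $\lambda>0$. The second says that $\Gamma_g(\lambda)$ is a $\lambda$-cluster. $\square$

PROOF OF THEOREM 2.3. Suppose that $g$ is an MLE and that a $\nu$-null set $C\in\mathscr C$ contains an observation. For $t\ge1$ the function $h_t=\max(g,\mathbf 1_S,t\mathbf 1_C)$ has its level sets in $\mathscr C$, and its integral $c\in[1,\infty)$ does not depend on $t$. So $h_t/c\in\mathscr F_{\mathscr C}$ has likelihood at least $t/c^n$, a contradiction for large $t$. Hence the existence of an MLE implies (N).

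Now assume (N). For $t>0$, (2.1) gives

$$\{f_n\ge t\}=\bigcup_J\bigcap_{j\in J}\Gamma_j\in\mathscr C,\tag{6.2}$$

where $J$ runs through the subsets of $\{1,\dots,k\}$ with $\sum_{j\in J}(\lambda_j-\lambda_{j-1})\ge t$. By Proposition 2.2, $f_n$ therefore lies in $\mathscr F_{\mathscr C}$ and maximizes the likelihood there. $\square$

PROOF OF THEOREM 4.1. By Theorem 2.3, (N) holds and $g$ gives equality in (2.2). So $G_\lambda=\Gamma_g(\lambda)$ is a $\lambda$-cluster for every $\lambda>0$. It is then a minimum volume set at level $F_n(G_\lambda)$ and a modal set at level $\nu(G_\lambda)$, because a better set in either problem would have a larger value of $H_{n,\lambda}$.

The line $l\mapsto E_n(\lambda)+\lambda l$ majorizes $\tilde F_n$, hence also $\tilde F_n^*$, and it meets $\tilde F_n$ at $l=\nu(G_\lambda)$. Thus $\nu(G_\lambda)$ maximizes $\tilde F_n^*(l)-\lambda l$ over $l\ge0$.

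Put $s_0=0$, $s_{m+1}=\infty$ and $l_{m+1}=0$, and let $\alpha_{m+1}=\tilde F_n(0)$, which is $0$ by (N). For $s_{j-1}<\lambda<s_j$ the only maximizer is $l_j$. Therefore

$$\nu(G_\lambda)=l_j,\qquad F_n(G_\lambda)=\tilde F_n(l_j)=\alpha_j\qquad\text{for }s_{j-1}<\lambda<s_j,\quad j=1,\dots,m+1.\tag{6.3}$$

Letting $\lambda\uparrow s_j$ extends (6.3) to $\lambda=s_j$ for $j\le m$, which proves (ii). By (6.3), each set $\{s_{j-1}<g<s_j\}$ is null for both $\nu$ and $F_n$. Finally, $\nu\{g=s_j\}=l_j-l_{j+1}>0$ for $j\le m$. This proves (i). $\square$
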